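# A sharp lower bound on the B-subdifferential of semismooth NCP reformulations with an $LC^1$ merit function and an error bound

Claude

*Autonomous unpublished manuscript*

**Abstract** The generalized Fischer–Burmeister function is semismooth and its square has a Lipschitz continuous gradient, but it is not piecewise smooth. We measure how much of this defect can be removed by changing the reformulation. Consider any semismooth system describing the complementarity conditions, with any number of equations and any coupling between the variables. Suppose that it provides a local Lipschitzian error bound and that its squared norm is an $LC^1$ function. We prove that, at a complementary point with $d\ge1$ degenerate indices, its B-subdifferential has positive $d$-dimensional Hausdorff measure. For the generalized Fischer–Burmeister system this measure is finite, so the dimension $d$ is optimal. For systems with as many equations as complementary pairs, local Lipschitz continuity, the error bound and a $C^1$ merit function suffice. With any number of equations, no piecewise smooth system has both the error bound and a $C^1$ merit function near a degenerate point. We also construct strongly monotone linear complementarity problems on which bounds of this kind persist.

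**Keywords** Complementarity · Merit function · Semismooth function · Almost smooth function · B-subdifferential · $LC^1$ function

## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem (NCP) asks for a point $x$ such that $(x,F(x))$ belongs to

$$Z:=\{(a,b)\in\mathbb R^n\times\mathbb R^n \mid a\ge0,\ b\ge0,\ \langle a,b\rangle=0\}.$$

A standard approach is to choose a map $G$ whose zero set is $Z$ and apply a Newton-type method to $G(x,F(x))=0$. Progress is measured by the squared norm of this system [5].

Two choices of $G$ are classical. The componentwise minimum $\min(a,b)$ is piecewise linear. It has finitely many Jacobians and falls under the theory of piecewise smooth equations [10], but its squared norm is not differentiable. The other choice is the Fischer–Burmeister function [6], which is the case $p=2$ of

$$\phi_p(a_i,b_i):=\|(a_i,b_i)\|_p-(a_i+b_i),\qquad G_p(a,b):=\big(\phi_p(a_i,b_i)\big)_{i=1}^n .$$

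Chen [1] proved, for integers $p\ge2$, that $\phi_p$ is strongly semismooth and that $\psi_p:=\frac12\phi_p^2$ has a Lipschitz continuous and semismooth gradient. He also observed that $\phi_p$ is almost smooth in the sense of Qi and Tseng [17], meaning roughly that its nonsmooth points do not locally disconnect the space. Extending a result of Rockafellar [19], Qi and Tseng showed that such nonsmooth functions are not piecewise smooth. They also showed that the B-subdifferential of an almost smooth function is either a singleton or infinite.

It is natural to ask whether the results of [1] can be improved at this point. Can one keep the smooth merit function while using finitely many Jacobians, or at least a family with fewer parameters? The results of [17, 19] do not decide this, since they concern functions already known to have a small nonsmooth set. A competing system may have kinks along hypersurfaces which disappear in the sum of squares. It may also couple different indices, or have more than $n$ equations, as the system of Kanzow and Petra [9] does. The following definition allows all of these possibilities. We write $r(a,b):=\|\min(a,b)\|$.

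**Definition 1.1** Let $\bar z\in Z$. A map $G$ from a neighborhood of $\bar z$ into $\mathbb R^m$ is a *residual at $\bar z$* if, near $\bar z$, it is Lipschitz continuous, vanishes on $Z$, and satisfies

$$\|G(z)\|\ge c\,r(z) \tag{1}$$

for some $c>0$. Its *merit function* is $f:=\frac12\|G\|^2$.

Condition (1) is the usual local error bound; see [20] for its role in the study of merit functions. An index $i$ is *degenerate* at $\bar z=(\bar a,\bar b)$ if $\bar a_i=\bar b_i=0$, and $d$ denotes the number of such indices.

Our main result is Proposition 4.1. If $d\ge1$, $G$ is a semismooth residual at $\bar z$, and $f$ is $LC^1$ near $\bar z$, then

$$\mathcal H^d\big(\partial_BG(\bar z)\big)>0, \tag{2}$$

whatever the value of $m$. Here $\mathcal H^d$ is the $d$-dimensional Hausdorff measure. For $m=n$, we obtain (2) for every residual with a $C^1$ merit function. For $G_p$ the measure in (2) is finite. Thus one real parameter per degenerate index is necessary, and the functions of [1] use exactly that many. To our knowledge, no lower bound of this kind was previously available for general reformulations.

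The idea is simple where $G$ is twice differentiable. The Hessian of $f$ is then the sum of a positive semidefinite Gauss–Newton term and a term whose rank is at most the number of parameters on which the Jacobian depends. In Sect. 3 we show that the Hessian must have $d$ negative eigenvalues somewhere. In Sect. 4 we deduce (2) without assuming second derivatives of $G$. Section 5 treats individual linear complementarity problems.

In what follows, $\|\cdot\|$ is the Euclidean norm or the associated matrix norm, and $e$ is the vector of ones. We put $u_+:=\max(u,0)$ and $u_-:=\max(-u,0)$, componentwise. The Jacobian of a map from $\mathbb R^N$ to $\mathbb R^m$ is an $m\times N$ matrix. Positive definite matrices need not be symmetric. As in [1], $p\ge2$ is an integer.

## 2 Preliminaries

This section collects the definitions and tools used later. Let $H:\mathbb R^N\to\mathbb R^m$ be Lipschitz continuous near $\bar z$. The *B-subdifferential* $\partial_BH(z)$ consists of all limits of Jacobians of $H$ along sequences of differentiability points tending to $z$. Near $\bar z$, the map $\partial_BH$ has nonempty, uniformly bounded values and a closed graph. The convex hull $\partial H(z)$ of $\partial_BH(z)$ is Clarke's generalized Jacobian [2].

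The map $H$ is *semismooth* at $\bar z$ [18] if it is directionally differentiable at $\bar z$ and

$$H(\bar z+y)-H(\bar z)-Vy=o(\|y\|)\qquad\text{as } y\to0,\ V\in\partial H(\bar z+y). \tag{3}$$

It is *piecewise smooth* if it is locally a continuous selection of finitely many $C^1$ maps. Piecewise smooth maps are semismooth and have finite B-subdifferentials [5]. A real function is $LC^1$ if it is differentiable with a locally Lipschitz continuous gradient. Wherever its gradient is differentiable, the Hessian is symmetric and the second-order Taylor expansion holds.

We use two facts from measure theory [4]. First, an $L$-Lipschitz map increases $\mathcal H^k$ by a factor of at most $L^k$. Second, for a Lipschitz map between spaces of the same dimension, the points where the derivative is missing or singular have an image of Lebesgue measure zero. The second fact follows from Rademacher's theorem and the area formula.

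**Lemma 2.1** *Let $H$ be Lipschitz continuous near $\bar z$ with $H(\bar z)=0$, and let $h:=\frac12\|H\|^2$ be $C^1$ near $\bar z$. For $s>0$ put $h_s(y):=s^{-2}h(\bar z+sy)$.*

(a) *For $z$ near $\bar z$ and every $V\in\partial_BH(z)$, we have $\nabla h(z)=V^TH(z)$.*

(b) *If $H$ is directionally differentiable at $\bar z$, then as $s\downarrow0$ the functions $h_s$ converge, uniformly on bounded sets, to*
$$h_0(y):=\tfrac12\|H'(\bar z;y)\|^2 .$$

(c) *If, in addition, $h$ is $LC^1$ near $\bar z$, then $h_0$ is $LC^1$ on $\mathbb R^N$.*

*Proof* At a differentiability point of $H$, the identity in (a) holds with $V$ equal to the Jacobian. It passes to limits because $\nabla h$ and $H$ are continuous.

The maps $y\mapsto H(\bar z+sy)/s$ have a common Lipschitz constant and converge pointwise, which gives (b).

Under the assumption of (c), the gradients $\nabla h_s(y)=\nabla h(\bar z+sy)/s$ vanish at $0$ and have a common Lipschitz constant. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a Lipschitz map. By (b), that map is the gradient of $h_0$. □

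The notation $f_s$, $f_0$ will have the same meaning for the merit function of a residual. We also need the following consequence of the cell attachment theorems of Morse theory.

**Lemma 2.2** ([14, §§3 and 5]) *Let $E$ be a $C^\infty$ function on an open set $\Omega\subseteq\mathbb R^N$ whose critical points all have nonsingular Hessians. Put $X_\tau:=\{z\in\Omega\mid E(z)\le\tau\}$. Let $\alpha<\gamma$ be regular values such that $X_\gamma$ is compact. If the relative homology group $H_k(X_\gamma,X_\alpha)$ is nonzero, then the Hessian at some critical point has exactly $k$ negative eigenvalues.*

## 3 The negative curvature of $LC^1$ merit functions

It is known that a differentiable NCP-function on $\mathbb R^2$ cannot be convex [7, 15]. We need to count the directions in which convexity fails. Two existing ideas guide the proof. In the critical point theory of programs with complementarity constraints, each degenerate pair along which the objective decreases contributes one to the topological index [8]. In min-max theory, the dimension of a linking controls the Morse index [11].

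The next lemma is stated with some slack in its hypotheses, which will be used in Sect. 5.

**Lemma 3.1** *Let $k\ge1$, $l\ge0$ and $c>0$. Let $B$ be the closed ball of radius $R:=7\sqrt k$ about the origin of $\mathbb R^k\times\mathbb R^k\times\mathbb R^l$. Suppose that $g$ is nonnegative and $LC^1$ on a neighborhood of $B$, and that*

$$g(a,a,y)\ge\frac{c^2}{2}\|a\|^2\quad\text{for }(a,a,y)\in B,\qquad g(u_+,u_-,0)\le\frac{c^2}{32k}\quad\text{for }\|u\|_1\le1. \tag{4}$$

*Then there is a point of $B$ at which $\nabla g$ is differentiable and $\nabla^2g$ has at least $k$ eigenvalues smaller than $-c^2/(16k)$.*

*Proof* **Step 1: a tilted function.** Put $t:=c^2/(8k)$ and, for $z=(a,b,y)$,

$$E(z):=g(z)+\frac t4\|z\|^2-t\langle e,a+b\rangle .$$

Consider the sets

$$D:=\{(u_+,u_-,0)\mid\|u\|_1\le1\},\quad \Sigma:=\{(u_+,u_-,0)\mid\|u\|_1=1\},\quad P:=\{z\in B\mid a=b\}.$$

On $D$ we have $\|z\|^2\le\|u\|_1=\langle e,a+b\rangle$, so $E\le\frac t4-\frac{3t}4\|u\|_1$. On $P$,

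$$E\ge\frac{c^2}2\|a\|^2-2t\sqrt k\,\|a\|\ge-\frac{2t^2k}{c^2}=-\frac t4 .$$

On the boundary of $B$ we have $E\ge tk\,(49/4-7\sqrt2)>2t$. In summary,

$$E\le-\frac t2\ \text{ on }\Sigma,\qquad E\ge-\frac t4\ \text{ on }P,\qquad E\le\frac t4\ \text{ on }D,\qquad E>2t\ \text{ on }\operatorname{bd}B. \tag{5}$$

**Step 2: nondegenerate critical points.** The map $\nabla E$ is Lipschitz continuous near $B$. By the facts recalled in Sect. 2, almost every vector $w$ has the following property: each solution of $\nabla E(z)=w$ in $B$ is an interior point at which $\nabla^2E$ exists and is nonsingular. Fix such a $w$ with $R\|w\|<t/32$, and put $E_w:=E-\langle w,\cdot\rangle$. The critical points of $E_w$ in $B$ are isolated and form a compact set. Hence there are finitely many of them, say $z^1,\dots,z^J$.

**Step 3: smoothing.** Let $q_j$ be the second-order Taylor polynomial of $E_w$ at $z^j$, and let $S_j:=E_w-q_j$. Then

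$$S_j(z)=o(\|z-z^j\|^2),\qquad \nabla S_j(z)=o(\|z-z^j\|),\qquad \|\nabla q_j(z)\|\ge\sigma\|z-z^j\|$$

for some $\sigma>0$. Take a $C^\infty$ function $\chi$ that equals $1$ on the unit ball and $0$ outside the ball of radius $2$. For small $\rho>0$ define

$$\hat E(z):=E_w(z)-\sum_{j=1}^J\chi\Big(\frac{z-z^j}{\rho}\Big)S_j(z).$$

For $\|z-z^j\|\le2\rho$, the product rule gives

$$\|\nabla\hat E(z)-\nabla q_j(z)\|\le\eta(\rho)\|z-z^j\|,\qquad\text{where }\eta(\rho)\to0\text{ as }\rho\to0 .$$

For small $\rho$, therefore, $\hat E$ has the same critical points in $B$ as $E_w$. Moreover $\hat E=q_j$ on the ball of radius $\rho$ about $z^j$.

Now convolve $\hat E$ with a radial mollifier supported in a ball of radius less than $\rho/2$, and call the result $\tilde E$. On the ball of radius $\rho/2$ about $z^j$, the function $\tilde E$ differs from $q_j$ by a constant. On the rest of $B$, $\|\nabla\hat E\|$ is bounded away from zero, so a sufficiently narrow mollifier creates no critical point there.

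Taking first $\rho$ and then the mollifier small enough, we obtain a $C^\infty$ function $\tilde E$ with $|\tilde E-E|<t/16$ on $B$. Its critical points in $B$ are $z^1,\dots,z^J$, and its Hessians there are the nonsingular matrices

$$\nabla^2\tilde E(z^j)=\nabla^2g(z^j)+\frac t2I. \tag{6}$$

**Step 4: linking.** Choose regular values $\alpha\in(-7t/16,-5t/16)$ and $\gamma\in(t/2,t)$ of $\tilde E$. Let $X_\alpha$ and $X_\gamma$ be the corresponding level sets in the interior of $B$. By (5), $X_\gamma$ is compact and

$$\Sigma\subseteq X_\alpha\subseteq B\setminus P,\qquad D\subseteq X_\gamma .$$

The map $(a,b,y)\mapsto a-b$ sends $X_\alpha$ into $\mathbb R^k\setminus\{0\}$. It sends $\Sigma$ homeomorphically onto the unit sphere of the $1$-norm. Hence $\Sigma$ represents a nonzero class in the reduced homology group $\tilde H_{k-1}(X_\alpha)$. This class vanishes in $X_\gamma$, because $\Sigma$ bounds the disc $D$. The exact sequence of the pair gives $H_k(X_\gamma,X_\alpha)\ne0$.

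By Lemma 2.2, one of the matrices (6) has $k$ negative eigenvalues. Since $t/2=c^2/(16k)$, the proof is complete. □

The lemma applies to all $LC^1$ merit functions with quadratic growth, whether or not they are given as sums of squares.

**Proposition 3.1** *Let $\bar z\in Z$ have $d\ge1$ degenerate indices. Suppose that, near $\bar z$, a function $f$ is $LC^1$, vanishes on $Z$, and satisfies $f\ge\frac{c^2}2r^2$ with $c>0$. Then $\partial_B(\nabla f)(\bar z)$ contains a matrix with at least $d$ eigenvalues not exceeding $-c^2/(16d)$.*

*Proof* Write the coordinates of $\mathbb R^{2n}$ as $(a,b,y)$, where $a,b\in\mathbb R^d$ collect the degenerate pairs and $y$ collects the remaining coordinates. Then

$$r\big(\bar z+s(a,a,y)\big)\ge s\|a\|,\qquad \bar z+s(u_+,u_-,0)\in Z. \tag{7}$$

For small $s>0$, the function $f_s=s^{-2}f(\bar z+s\,\cdot)$ therefore satisfies (4) with $k=d$. Lemma 3.1 gives a point within distance $7s\sqrt d$ of $\bar z$ at which $\nabla^2f$ has $d$ eigenvalues below $-c^2/(16d)$. These Hessians are bounded, and any accumulation point as $s\downarrow0$ has the required property. □

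## 4 The dimension of the B-subdifferential

We now pass from the curvature of the merit function to the Jacobians of the residual. The following notion expresses negative curvature without derivatives.

**Definition 4.1** A continuous function $g:\mathbb R^N\to\mathbb R$ has a *$k$-dimensional cap* if there are $y^0\in\mathbb R^N$, $T\in\mathbb R^{N\times k}$, $\xi^0\in\mathbb R^k$ and a nonempty compact set $Q\subset\mathbb R^k$ such that

$$\max_{u\in Q}\big[g(y^0+Tu)-\langle\xi^0,u\rangle\big]>\max_{u\in\operatorname{bd}Q}\big[g(y^0+Tu)-\langle\xi^0,u\rangle\big]. \tag{8}$$

Suppose that $g$, or its restriction to an affine subspace, has at some point a Hessian with $k$ negative eigenvalues. Then $g$ has a $k$-dimensional cap: take the corresponding eigenvectors as the columns of $T$, take a small ball for $Q$, and use Taylor's formula. Note also that (8) survives small changes of $y^0$ and $T$.

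The proof of the next lemma uses the contact set of Alexandrov's maximum principle and Jensen's lemma; see [3, Appendix]. The additional point is that semismoothness allows the slope at a contact point to be recovered from a limiting Jacobian in a Lipschitz manner.

**Lemma 4.1** *Let $H$ be semismooth at $\bar z$ with $H(\bar z)=0$, and let $h=\frac12\|H\|^2$ be $C^1$ near $\bar z$. If $h_0$ has a $k$-dimensional cap, $k\ge1$, then $\mathcal H^k(\partial_BH(\bar z))>0$.*

*Proof* Take $y^0,T,\xi^0,Q$ as in (8). For small $s\ge0$ put

$$\theta_{s,\xi}(u):=h_s(y^0+Tu)+\frac\varepsilon2\|u\|^2-\langle\xi,u\rangle .$$

Fix $\varepsilon>0$ and an open ball $\Xi$ about $\xi^0$, both so small that $\max_Q\theta_{0,\xi}>\max_{\operatorname{bd}Q}\theta_{0,\xi}$ for every $\xi\in\Xi$.

Let $\xi\in\Xi$, let $u^s$ maximize $\theta_{s,\xi}$ over $Q$, and put $y^s:=y^0+Tu^s$. By Lemma 2.1(b), $u^s$ is an interior point of $Q$ for small $s>0$. Thus

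$$\xi=T^T\nabla h_s(y^s)+\varepsilon u^s .$$

Choose $V_s\in\partial_BH(\bar z+sy^s)$. Lemma 2.1(a) and (3) give

$$\nabla h_s(y^s)=s^{-1}V_s^TH(\bar z+sy^s)=V_s^TV_s\,y^s+o(1).$$

Passing to a subsequence, we obtain a maximizer $u_\xi$ of $\theta_{0,\xi}$ over $Q$ and a matrix $V_\xi\in\partial_BH(\bar z)$ such that

$$\xi=T^TA_\xi(y^0+Tu_\xi)+\varepsilon u_\xi,\qquad A_\xi:=V_\xi^TV_\xi . \tag{9}$$

Fix one such pair for each $\xi\in\Xi$.

Let $\xi,\zeta\in\Xi$. Adding the inequalities $\theta_{0,\xi}(u_\xi)\ge\theta_{0,\xi}(u_\zeta)$ and $\theta_{0,\zeta}(u_\zeta)\ge\theta_{0,\zeta}(u_\xi)$ yields

$$\langle\xi-\zeta,\,u_\xi-u_\zeta\rangle\le0. \tag{10}$$

On the other hand, (9) gives

$$\xi-\zeta=(T^TA_\xi T+\varepsilon I)(u_\xi-u_\zeta)+T^T(A_\xi-A_\zeta)(y^0+Tu_\zeta). \tag{11}$$

Since $Q$ and $\partial_BH(\bar z)$ are bounded, the last term has norm at most $C_1\|V_\xi-V_\zeta\|$, with $C_1$ independent of $\xi$ and $\zeta$. Take the inner product of (11) with $u_\xi-u_\zeta$. By (10) and the positive semidefiniteness of $A_\xi$,

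$$\varepsilon\|u_\xi-u_\zeta\|\le C_1\|V_\xi-V_\zeta\|.$$

Substituting this into (11), we find a constant $C_2$ such that

$$\|\xi-\zeta\|\le C_2\|V_\xi-V_\zeta\|\qquad\text{for all }\xi,\zeta\in\Xi .$$

Hence $V_\xi\mapsto\xi$ is a well-defined Lipschitz map from a subset of $\partial_BH(\bar z)$ onto $\Xi$. It follows that $0<\mathcal H^k(\Xi)\le C_2^k\,\mathcal H^k(\partial_BH(\bar z))$. □

We can now prove the main result.

**Proposition 4.1** *Let $\bar z\in Z$ have $d\ge1$ degenerate indices. Let $G$ be a residual at $\bar z$ with values in $\mathbb R^m$, and suppose that its merit function $f$ is $C^1$ near $\bar z$.*

(a) *If $G$ is semismooth at $\bar z$ and $f$ is $LC^1$ near $\bar z$, then $\mathcal H^d(\partial_BG(\bar z))>0$.*

(b) *If $G$ is semismooth at $\bar z$, then $\mathcal H^1(\partial_BG(\bar z))>0$.*

(c) *If $m<n+d$, then $\mathcal H^{n+d-m}(\partial_BG(\bar z))>0$. In particular, (2) holds when $m=n$.*

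*Proof* (a) By Lemma 2.1, $f_0$ is a nonnegative $LC^1$ function. Passing to the limit with the help of (1) and (7), we get

$$f_0(a,a,y)\ge\frac{c^2}2\|a\|^2,\qquad f_0(u_+,u_-,0)=0 \tag{12}$$

in the coordinates used for Proposition 3.1. Lemma 3.1 gives a point at which $\nabla^2f_0$ has $d$ negative eigenvalues. So $f_0$ has a $d$-dimensional cap, and Lemma 4.1 applies.

(b) The relations (12) still hold. Consider the segment on which one degenerate pair equals $(1+u,1-u)$, $u\in[-1,1]$, and all other coordinates vanish. The function $f_0$ is zero at both ends and at least $c^2/2$ at the midpoint. This is a one-dimensional cap, and Lemma 4.1 applies again.

(c) Exactly $N:=n+d$ coordinates of $\bar z$ vanish. Let $W\cong\mathbb R^N$ be the subspace spanned by these coordinates, and let $\Pi$ be the orthogonal projection onto $W$. For real numbers $\alpha,\beta$ we have $\min(\alpha,\beta)^2\ge\frac12(\alpha_-^2+\beta_-^2)$. Hence (1) implies

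$$f(\bar z+y)\ge\frac{c^2}4\|y_-\|^2$$

for all $y$ in a small closed ball $U$ about the origin of $W$.

Fix $w\in[1,2]^N$. For $s>0$, let $y^s$ minimize $f(\bar z+y)+s\langle w,y\rangle$ over $U$. Comparison with $y=0$ gives

$$\frac{c^2}4\|y^s_-\|^2+s\|y^s_+\|_1\le2s\|y^s_-\|_1 .$$

It follows that $\|y^s_-\|\le8s\sqrt N/c^2$ and $\|y^s_+\|_1\le2\|y^s_-\|_1$. Thus $y^s=O(s)$, and $\|G(\bar z+y^s)\|\le C_3s$ with $C_3$ independent of $w$.

For small $s$ the point $y^s$ is interior to $U$. By Lemma 2.1(a),

$$\Pi V_s^TG(\bar z+y^s)+sw=0\qquad\text{for }V_s\in\partial_BG(\bar z+y^s).$$

Divide by $s$ and pass to a subsequence. Since $w$ was arbitrary, we obtain

$$[1,2]^N\subseteq\{\Pi V^Tv\mid V\in\partial_BG(\bar z),\ v\in\mathbb R^m,\ \|v\|\le C_3\}. \tag{13}$$

Suppose that $\mathcal H^{N-m}(\partial_BG(\bar z))=0$. Then $\partial_BG(\bar z)$ can be covered by subsets of diameters at most $\delta_\nu\in(0,1]$, with $\sum_\nu\delta_\nu^{N-m}$ arbitrarily small. For each $\nu$, cover the ball $\|v\|\le C_3$ by $O(\delta_\nu^{-m})$ subsets of diameter at most $\delta_\nu$. The map $(V,v)\mapsto\Pi V^Tv$ is Lipschitz continuous on bounded sets, so the image of each product set has volume $O(\delta_\nu^N)$. The right-hand side of (13) therefore has volume $O(\sum_\nu\delta_\nu^{N-m})$, and hence volume zero. This contradicts (13). □

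**Corollary 4.1** *Let $\bar z\in Z$ have $d\ge1$ degenerate indices. No residual at $\bar z$ with a $C^1$ merit function is piecewise smooth near $\bar z$. Under the assumptions of Proposition 4.1(a), $\partial_BG(\bar z)$ is not even contained in a countable union of Lipschitz images of subsets of $\mathbb R^{d-1}$.*

*Proof* A piecewise smooth residual would be semismooth with a finite B-subdifferential, contrary to Proposition 4.1(b). A union of the stated kind has $\mathcal H^d$-measure zero. □

The generalized Fischer–Burmeister system attains the bound.

**Proposition 4.2** *The map $G_p$ is a semismooth residual at every $\bar z\in Z$, and its merit function is $LC^1$. If $\bar z$ has $d\ge1$ degenerate indices, then*

$$0<\mathcal H^d(\partial_BG_p(\bar z))<\infty .$$

*Consequently, $d$ is the least Hausdorff dimension of $\partial_BG(\bar z)$ among all semismooth residuals at $\bar z$ with an $LC^1$ merit function.*

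*Proof* The function $\phi_p$ is a convex, Lipschitz continuous NCP-function, and $\nabla\psi_p$ is Lipschitz continuous [1, Lemmas 2.2 and 3.1]. In particular, $G_p$ is semismooth.

The growth condition (1) is well known, and we recall the reason. On the unit circle, $\phi_p$ vanishes only at $(1,0)$ and $(0,1)$. Near these points, $|\phi_p(\alpha,\beta)|/|\min(\alpha,\beta)|$ tends to $1$. Compactness and homogeneity give $|\phi_p|\ge c\,|\min|$ on $\mathbb R^2$. The lower bound on the measure now follows from Proposition 4.1.

The map $G_p$ is differentiable exactly where no pair $(a_i,b_i)$ vanishes. There, the $i$th row of its Jacobian is determined by $\nabla\phi_p(a_i,b_i)$. This gradient is homogeneous of degree zero and is $C^1$ on the unit circle $S^1$. At $\bar z$, the rows belonging to nondegenerate indices have unique limits. Hence $\partial_BG_p(\bar z)$ is a Lipschitz image of the torus $(S^1)^d$, and its $\mathcal H^d$-measure is finite. □

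Neither the smoothness of the merit function nor the error bound can be omitted. The map $\min(a,b)$ is a residual with only $2^d$ limiting Jacobians. The map

$$G(a,b)=\big(a_ib_i,\ (a_i)_-,\ (b_i)_-\big)_{i=1}^n$$

is piecewise smooth, has zero set $Z$ and has an $LC^1$ merit function, but it violates (1) at degenerate points.

The obstruction concerns the equations and not the merit function alone. The implicit Lagrangian [13] is $C^1$, piecewise quadratic and comparable to $r^2$ [12]. By Corollary 4.1, it cannot be written near a degenerate point as a finite sum of squares of piecewise smooth functions.

## 5 Linear complementarity problems with large B-subdifferentials

The preceding results concern $G$ itself. They cannot hold for every composition $G(x,F(x))$. For instance, $F(x)=x$ gives

$$G_p(x,x)=\big(2^{1/p}|x_i|-2x_i\big)_{i=1}^n,$$

which is piecewise linear. Its kinks fill hyperplanes, so this example also shows that the almost smoothness asserted in [1, Prop. 3.3] requires a further assumption on $F$. We have not used that assertion.

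Nevertheless, each residual covered by Proposition 4.1(a) at the origin has a large B-subdifferential on some well-behaved linear problem. For $M\in\mathbb R^{n\times n}$ put $\Phi_M(x):=G(x,Mx)$. If all principal minors of $M$ are nonzero, then $x=0$ is the only solution of the NCP with $F(x)=Mx$. If $M$ is positive definite, this $F$ is moreover strongly monotone, as assumed in [1, Sect. 4].

**Proposition 5.1** *Let $n\ge2$. Let $G$ be a residual at the origin that is semismooth there and whose merit function $f$ is $C^1$ nearby.*

(a) *If $G(a,b)=(\phi(a_i,b_i))_{i=1}^n$ for a scalar- or vector-valued function $\phi$, then there is a positive definite $M$ with $\mathcal H^{n-1}(\partial_B\Phi_M(0))>0$.*

(b) *If $f$ is $LC^1$ near the origin, then there is an $M$ with nonzero principal minors such that $\mathcal H^{n-1}(\partial_B\Phi_M(0))>0$.*

(c) *If $f$ is $LC^1$ near the origin and $n\ge3$, then there is a positive definite $M$ with $\mathcal H^{k}(\partial_B\Phi_M(0))>0$, where $k=\lfloor(n-1)/2\rfloor$.*

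*For $G=G_p$ and every $M$, the set $\partial_B\Phi_M(0)$ has Hausdorff dimension at most $n-1$. Thus (a) and (b) are sharp.*

*Proof* Put $Lx:=(x,Mx)$. Clarke's chain rule [2, Sect. 2.6] gives $\partial\Phi_M(x)x\subseteq\partial G(Lx)Lx$, so $\Phi_M$ is semismooth at $0$. The limit function of Lemma 2.1 for $\Phi_M$ is $x\mapsto f_0(x,Mx)$. By Lemma 4.1, it suffices to find a cap of the stated dimension for this function.

The point $(a-\min(a,b),\,b-\min(a,b))$ lies in $Z$, at distance $\sqrt2\,r(a,b)$ from $(a,b)$. Hence $\|G\|\le Cr$ near the origin for some $C\ge c$. Since $r$ is positively homogeneous,

$$\frac{c^2}2r^2\le f_0\le\frac{C^2}2r^2\qquad\text{on }\mathbb R^{2n}. \tag{14}$$

(a) Here $f_0(a,b)=\sum_i\omega(a_i,b_i)$, where $\omega$ satisfies (14) with $n=1$. Choose $0<\varepsilon<c^2/(4C^2)$ and define

$$(Mx)_i:=\varepsilon x_i+x_n\quad(i<n),\qquad (Mx)_n:=\frac n\varepsilon\,x_n .$$

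The matrix $M$ is positive definite, because

$$x^TMx=\sum_{i<n}\Big(\varepsilon x_i^2+x_ix_n+\frac{x_n^2}\varepsilon\Big)+\frac{x_n^2}\varepsilon .$$

Put $\lambda(\tau):=\omega(\tau,\varepsilon\tau+1)-2\varepsilon C^2\tau$. By (14),

$$\lambda(0)=0,\qquad\lambda(1/\varepsilon)\le0,\qquad\lambda(1)\ge\frac{c^2}2-2\varepsilon C^2>0 .$$

Let $\lambda^*>0$ be the maximum of $\lambda$ on $[0,1/\varepsilon]$. On the hyperplane $x_n=1$, the function $f_0(x,Mx)$ differs from $\sum_{i<n}\lambda(x_i)$ by an affine function. This sum has maximum $(n-1)\lambda^*$ on the cube $[0,1/\varepsilon]^{n-1}$, and it is at most $(n-2)\lambda^*$ on the boundary of the cube. This gives an $(n-1)$-dimensional cap.

(b) By the proof of Proposition 4.1(a), some Hessian of $f_0$ has $n$ negative eigenvalues. In particular $f_0$ has an $(n-1)$-dimensional cap, with data $y^0$ and $T$. Write

$$[\,y^0\ \ T\,]=\begin{bmatrix}X\\Y\end{bmatrix},\qquad X,Y\in\mathbb R^{n\times n}.$$

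After a small perturbation, which preserves (8), all $n\times n$ minors of this $2n\times n$ matrix are nonzero. Put $M:=YX^{-1}$. Up to sign, each principal minor of $M$ is one of those minors divided by $\det X$, so it is nonzero. For $x=X\binom1u$ we have $(x,Mx)=y^0+Tu$. Hence $f_0(x,Mx)$ has the required cap.

(c) Let $R=7\sqrt k$, $0<\delta<1$ and $K:=kR^2/\delta^4$. Split

$$x=(x',x'',x_*,\hat x)\in\mathbb R^k\times\mathbb R^k\times\mathbb R\times\mathbb R^{n-2k-1},$$

and define

$$Mx:=\Big(\delta^2x'+\delta x''-\frac R\delta\,x_*e,\ \ -\delta x'+\delta^2x'',\ \ Kx_*,\ \ \hat x\Big).$$

Then

$$x^TMx=\delta^2\|x'\|^2+\delta^2\|x''\|^2-\frac R\delta\,x_*\langle e,x'\rangle+Kx_*^2+\|\hat x\|^2 ,$$

which is positive definite because $kR^2/\delta^2<4\delta^2K$. For $a,b\in\mathbb R^k$ put

$$x(a,b):=\Big(a,\ \frac{b+Re}\delta,\ \delta,\ 0\Big),\qquad\text{so that}\qquad Mx(a,b)=\big(b+\delta^2a,\ \delta(b-a+Re),\ K\delta,\ 0\big).$$

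We verify (4), with $l=0$, for the nonnegative $LC^1$ function $g(a,b):=f_0(x(a,b),Mx(a,b))$.

If $b=a$, the first block of $\min(x,Mx)$ is $\min(a,(1+\delta^2)a)$, whose norm is at least $\|a\|$. The first condition in (4) then follows from (14).

If $(a,b)=(u_+,u_-)$ with $\|u\|_1\le1$, the first block is $\delta^2u_+$. Since $x''\ge0$, the second block has norm at most $\delta\|Re-u\|$. The last two blocks are $\delta$ and $0$. By (14), $g(u_+,u_-)=O(\delta^2)$ uniformly in $u$, so the second condition in (4) holds for small $\delta$.

Lemma 3.1 now gives a Hessian of $g$ with $k$ negative eigenvalues, and hence a $k$-dimensional cap for $f_0(x,Mx)$.

Finally, let $G=G_p$. If $(x_i,(Mx)_i)=0$, the $i$th component of $\Phi_M(x+y)$ equals $\|(y_i,(My)_i)\|_p-y_i-(My)_i$, which is not differentiable at $y=0$. So $\Phi_M$ is differentiable only where no pair vanishes. At such points its Jacobian is a Lipschitz function of

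$$\Theta(x):=\left(\frac{(x_i,(Mx)_i)}{\|(x_i,(Mx)_i)\|}\right)_{i=1}^n\in(S^1)^n .$$

The map $\Theta$ is semialgebraic and constant along rays. The closure of its range is therefore a semialgebraic set of dimension at most $n-1$, and $\partial_B\Phi_M(0)$ is a Lipschitz image of this closure. □

These examples also bear on the suggestion in [1, Sect. 5] of adapting the Newton method of Pang and Qi [16], which is designed for convex $SC^1$ functions. In cases (a) and (c) the problem is affine and strongly monotone, yet $\frac12\|\Phi_M\|^2$ is not convex on any neighborhood of the solution. Otherwise its rescaled limit would be convex, and a convex function has no cap.

## 6 Conclusions

Among semismooth reformulations with a local error bound and an $LC^1$ merit function, the least possible dimension of the B-subdifferential at a degenerate point is the number of degenerate indices. The generalized Fischer–Burmeister system attains this value. Additional equations and coupling between the indices do not lower it. In particular, almost smoothness cannot be strengthened to piecewise smoothness while the error bound and the smooth merit function are retained.

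Two questions are not settled here. For semismooth residuals with $m>n$ whose merit function is only $C^1$, we have proved the dimension bound $\max\{1,\,n+d-m\}$, and we do not know whether the bound $d$ remains valid. For coupled residuals on strongly monotone problems, there is a gap between the lower bound $\lfloor(n-1)/2\rfloor$ of Proposition 5.1(c) and the value $n-1$ attained by $G_p$.
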